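\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Hol}{\mathcal H}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\eps}{\epsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{\bf Freezing and Microscopic Universality in\\ Restricted Trace Ensembles with\\ Linearly Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the restricted trace ensemble (RTE) in which the first $m$ traces of an $n\times n$ matrix are prescribed, with $m/n\to\alpha\in(0,1)$. The prescribed values are those of one sample from a canonical ensemble with a one-cut regular polynomial potential. The Dyson index $\beta>0$ is arbitrary. The spectrum separates into two phases. Outside the support of the equilibrium measure of mass $1-\alpha$, apart from finitely many energies, the eigenvalues are frozen, and we find the exact exponential rate of their fluctuations. For the Gaussian potential the phase boundary is at $\pm2\sqrt{1-\alpha}$. Where that measure has positive density, the eigenvalues fluctuate on the scale of one level spacing and the sine law fails. It is replaced by a universal one-parameter family: the $\Sine$ process conditioned on the frequencies of its staircase function below an explicit threshold $\tau$. Convergence to this law is proved at fixed energy, for every $\tau$ outside an at most countable set that depends only on $\beta$.
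\end{abstract}

\section{Introduction}

A restricted trace ensemble is obtained when the weight $\exp[-n\Tr V(M)]$ of a matrix model is replaced by a sharp constraint on a trace. Such micro-canonical ensembles go back to Rosenzweig and Bronk (see \cite{Mehta}), and polynomial constraints were introduced in \cite{ACMV}. Akemann and Vernizzi \cite{AV} found that a single constraint changes the macroscopic two-point resolvent, whereas for monomial $V$ the sine law at the origin survives. They attributed the second fact to the principle that a global constraint cannot be felt on the scale of the level spacing. For the quadratic constraint this was proved throughout the bulk in \cite{GG}, and related results for other symmetry classes and for the edge are in \cite{LZ}. The macroscopic effect of a constraint on Coulomb gases was studied in \cite{CFS}.

These works concern a bounded number of constraints. At the other extreme, the $n$ traces $\Tr M,\dots,\Tr M^n$ determine the spectrum, so the principle must break down in between. It is natural to ask how it breaks down, and whether any universality remains when it does. We answer both questions for the ensemble
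\[
\prod_{k=1}^m\delta\big(\Tr M^k-\Tr M_0^k\big)\,dM,\qquad m/n\to\alpha\in(0,1),
\]
where $M_0$ is one sample of a canonical ensemble with a one-cut regular polynomial potential. We also treat its analogue for every $\beta>0$.

Suppose for illustration that $M_0$ is Gaussian, with limiting spectrum $[-2,2]$. An eigenvalue at an energy $E$ with $2\sqrt{1-\alpha}<|E|<2$ is frozen. It moves by
\begin{equation}\label{gaussF}
\exp\Big[-\frac n2\int_{2\sqrt{1-\alpha}}^{|E|}\sqrt{s^2-4(1-\alpha)}\,ds+o(n)\Big].
\end{equation}
For $|E|<2\sqrt{1-\alpha}$ the eigenvalues move by order $1/n$. In units of the mean spacing, the traces then fix the frequencies of the staircase function below
\begin{equation}\label{gausstau}
\tau=\pi\bigg(1-\sqrt{\frac{4(1-\alpha)-E^2}{4-E^2}}\bigg).
\end{equation}
Our main result is that, unless $\tau$ lies in an at most countable exceptional set, they fix nothing else. The microscopic limit of the RTE is the $\Sine$ process conditioned on these frequencies. For general potentials the same family appears, and $V$, $E$ and $\alpha$ enter only through $\tau$. To our knowledge, no microscopic limit has previously been identified for an RTE with linearly many constraints.

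Several ingredients have a history. The measure that describes the frozen phase solves Rakhmanov's constrained equilibrium problem \cite{Rak}. Kuijlaars \cite{Kui} used that problem to decide which eigenvalues the Lanczos method finds. There the weights of the spectral measure are unknown, and $m$ moments yield $m/2$ nodes. Here the weights are equal, and $m$ takes the place of $m/2$. Freezing sets in when $\tau$ reaches $\pi$, which is half the Heisenberg time, a threshold familiar from semiclassical quantization \cite{BK}. Particle systems with prescribed low frequencies are known as stealthy systems \cite{FPSS,GL}.

The difficulty in the microscopic limit is that conditioning does not commute with weak convergence. The traces are known to infinite precision, and they might carry information to $E$ from distant parts of the spectrum. We show that this transmission is blocked by rare long intervals that contain no eigenvalue. The use of rare barriers to decouple a one-dimensional system is in the spirit of \cite{SS}.

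Section 2 defines the ensemble and treats the frozen phase and the resolvent. Section 3 treats the microscopic limit. Two appendices contain the estimates used there.

\section{The macroscopic limit: freezing}

Fix $\beta>0$ and a real polynomial $V$ of even degree with positive leading coefficient. The canonical ensemble is the probability measure on $x_1<\dots<x_n$ proportional to
\begin{equation}\label{can}
\Delta(x)^\beta\exp\Big[-\frac{\beta n}2\sum_jV(x_j)\Big]dx,\qquad \Delta(x)=\prod_{i<j}(x_j-x_i).
\end{equation}
For $0<t\le1$ let $\rho_t$ be the density of the measure $\nu$ of mass $t$ that minimizes $\int V\,d\nu-\iint\log|s-s'|\,d\nu\,d\nu$. Denote its support by $S_t$ and put $U_t(z)=\int\log|z-s|\rho_t(s)\,ds$. There is a constant $\ell_t$ such that $U_t+\ell_t\le V/2$ on $\R$, with equality on $S_t$ \cite{ST}. We assume throughout that $V$ is \emph{one-cut regular}. This means that $S_1$ is an interval, that $\rho_1$ is positive inside it and vanishes like a square root at its ends, and that $U_1+\ell_1<V/2$ outside it. Nothing is assumed about $S_t$ for $t<1$.

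We use two known formulas. By \cite{DKM},
\[
\Big(\int\frac{\rho_t(s)\,ds}{z-s}-\frac{V'(z)}2\Big)^2=q_t(z)\equiv\frac{V'(z)^2}4-\int\frac{V'(z)-V'(s)}{z-s}\rho_t(s)\,ds ,
\]
so that $\pi\rho_t=\sqrt{\max(-q_t,0)}$. By \cite{BR}, $\rho_t$ is the integral over $t'\in(0,t)$ of the unweighted equilibrium measures of the sets $S_{t'}$. Hence $\rho_t(s)$ is jointly continuous and nondecreasing in $t$, strictly so where it is positive. Moreover, $U_t$ is Lipschitz on $\C$, uniformly in $t$. Define
\begin{equation}\label{F}
F_t=U_1+\ell_1-U_t-\ell_t .
\end{equation}
Up to a constant this is the potential of the positive density $\rho_1-\rho_t$, so it increases with $|\im z|$. It vanishes on $S_t$ and is nonnegative on $S_1$. By the minimum principle it is nonnegative everywhere. On $S_1\setminus S_t$ we have $(F_t')^2=q_t$, so $F_t>0$ there except at finitely many points. For $V(s)=s^2/2$ we have $q_t=s^2/4-t$, which gives the rate in (\ref{gaussF}).

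Let $p_k(x)=\sum_jx_j^k$, and let $\Sigma(x)$ be the set of ordered $y\in\R^n$ with $p_k(y)=p_k(x)$ for $k\le m$. We draw $x$ from (\ref{can}) and then draw $y$ from the RTE
\begin{equation}\label{rte}
\Delta(y)^\beta\prod_{k=1}^m\delta\big(p_k(y)-p_k(x)\big)\,dy .
\end{equation}
For $m\ge\deg V$ this is the conditional law of (\ref{can}) given $p_1,\dots,p_m$. It is therefore normalizable for almost every $x$, and the pair $(x,y)$ is exchangeable.

Write $P_x(z)=\prod_j(z-x_j)$. By Newton's identities, $y\in\Sigma(x)$ means that $\deg(P_y-P_x)<n-m$. In the free coefficients of $P_y$, the measure (\ref{rte}) has density $\Delta(y)^{\beta-1}$. We denote the resolvent by $G_x=P_x'/(nP_x)$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-K})$ for every $K$.

\begin{theorem}\label{thm1}
Let $V$ be one-cut regular, $\beta>0$ and $m/n\to\alpha\in(0,1)$. Put $F=F_{1-m/n}$. Fix $\eps>0$ and $z\in\C\setminus\R$. With overwhelming probability,
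\begin{align*}
e^{-nF(x_j)-n^\eps}&\le|y_j-x_j|\le e^{-nF(x_j)+n^\eps}\qquad\text{for all }j,\\
e^{-nF(z)-n^\eps}&\le|G_y(z)-G_x(z)|\le e^{-nF(z)+n^\eps}.
\end{align*}
The upper bounds hold simultaneously for all $y\in\Sigma(x)$.
\end{theorem}

Thus the fluctuations of the resolvent, which are of order $1/n$ in the canonical ensemble, become exponentially small, at a rate that depends on the potential.

We prove the theorem with $6\eps$ in place of $\eps$, for small $\eps$. Put $t=1-m/n$. Let $r_0$ be the monic polynomial of degree $n-m-1$ whose zeros divide $\rho_t$ into parts of mass $1/n$. By the rigidity theorem of \cite{BEY}, there is a constant $R$ such that with overwhelming probability
\begin{equation}\label{rig}
\max_j|x_j|\le R,\qquad \sup_s\Big|\#\{j:x_j\le s\}-n\int_{-\infty}^s\rho_1\Big|\le n^\eps .
\end{equation}
By Appendix A we may also assume that each $x_j$ is at distance at least $e^{-n^\eps}$ from the other $x_l$ and from the zeros of $r_0$. Call such an $x$ good.

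The function $s\mapsto\log\max(|z-s|,1/n)$ has variation $O(\log n)$ on $[-R,R]$, and $O(n^\eps)$ eigenvalues lie within $1/n$ of $z$. For good $x$ and all $z\in\C$ it follows that
\begin{equation}\label{logP}
\log|P_x(z)|=nU_1(z)+\log\min\big(1,\dist(z,x)\big)+O(n^{3\eps}).
\end{equation}
On bounded sets the same formula holds for $r_0$, with $U_t$ in place of $U_1$.

\subsection{The upper bound}

Let $x$ be good and $y\in\Sigma(x)$. The highest even trace that is fixed shows that $|y_j|\le2R$. Write $z=R(w+1/w)$ with $|w|>1$. In terms of the Chebyshev polynomials $T_k$,
\[
\log(z-s)=\log(Rw)-2\sum_{k\ge1}\frac{T_k(s/2R)}{kw^k},\qquad |s|\le2R .
\]
The terms with $k\le m$ cancel in $\log(P_y/P_x)$. Hence $|P_y|\le2|P_x|$ at height $\eta=(\log n)^2/n$. For real $s$ this gives
\[
|P_y(s)|\le|P_y(s+i\eta)|\le\exp\big[nU_1(s)+O(n^{3\eps})\big].
\]
The polynomial $r=P_y-P_x$ has degree less than $tn$. Therefore $\log|r|-nU_t$ is subharmonic off $S_t$ and tends to $-\infty$ at infinity. On $S_t$ it is at most $n(\ell_t-\ell_1)+O(n^{3\eps})$. The maximum principle, as in the weighted Bernstein--Walsh inequality \cite{ST}, and (\ref{logP}) give
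\begin{equation}\label{ratio}
\Big|\frac{P_y(z)}{P_x(z)}-1\Big|\le\frac{\exp[-nF(z)+O(n^{3\eps})]}{\min(1,\dist(z,x))},\qquad z\in\C .
\end{equation}
The bound for the resolvent follows from Cauchy's estimate on a disc of radius $1/n$.

Now put $d=\exp[-nF(x_j)+n^{4\eps}]$. If $d>\exp[-n^{2\eps}]$, the claimed bound on $|y_j-x_j|$ exceeds $3R$ and there is nothing to prove. Otherwise the right side of (\ref{ratio}) is less than one on the lines $\re z=x_j\pm d$. No zero of $P_x+sr$ crosses these lines as $s$ goes from $0$ to $1$. Hence $|y_j-x_j|<d$.

\subsection{The lower bound}

Take $r=e^{n(\ell_t-\ell_1)}r_0$ and $s_0=\exp[-n^{5\eps}]$. Let $x$ be good and $|s|\le s_0$. Since $F\ge0$, we have $|sr|<|P_x|$ on the circles of radius $\exp[-n^{4\eps}]$ around the $x_l$. Each circle thus contains exactly one zero $x_l(s)$ of $P_x+sr$. This zero is real, and $x(s)\in\Sigma(x)$.

Along this motion $\Delta$, $r(x_j)$ and $P_x'(x_j)$ change by factors $1+o(1)$. The velocity of $x_j(s)$ is therefore
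\[
-(1+o(1))\frac{r(x_j)}{P_x'(x_j)},\qquad\text{where}\quad\Big|\frac{r(x_j)}{P_x'(x_j)}\Big|=\exp\big[-nF(x_j)+O(n^{3\eps})\big].
\]
Condition on $y$. Let $B$ be the set of polynomials $P_x$ with $x\in\Sigma(y)$ good and $|x_j-y_j|<\exp[-nF(x_j)-n^{6\eps}]$. The velocity estimate shows that the translates $B+ks_0^2r$, for integers $0\le k\le1/s_0$, are disjoint. Each has at least half the conditional probability of $B$. So $B$ has probability at most $2s_0$.

The same argument applies to $G_x(z)$. Its velocity is
\[
-(1+o(1))\frac{r(z)}{P_x(z)}\int\frac{\rho_1(s)-\rho_t(s)}{z-s}\,ds ,
\]
and the imaginary part of the integral is bounded away from zero. This proves Theorem \ref{thm1}.

\section{The microscopic limit: universality}

Fix an energy $E$ with $\rho_{1-\alpha}(E)>0$ and put
\begin{equation}\label{tau}
\tau=\pi\Big(1-\frac{\rho_{1-\alpha}(E)}{\rho_1(E)}\Big)\in(0,\pi).
\end{equation}
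For the Gaussian potential this is (\ref{gausstau}). From now on $x_j$ and $y_j$ denote the unfolded eigenvalues, obtained by the map $s\mapsto n\rho_1(E)(s-E)$. Let $X_n$ and $Y_n$ be the corresponding point processes, with the vague topology.

We first recall what is known about the canonical ensemble.
\begin{enumerate}
\item[(K1)] $X_n$ converges in law to the stationary process $\Sine$ of unit density \cite{VV,Sh}.
\item[(K2)] Let $I$ be a bounded interval. Condition $\Sine$ on its configuration $\omega$ outside $I$ and on the number of its points in $I$. These points $\xi$ then have density proportional to \cite{DHLM}
\begin{equation}\label{dlr}
\Delta(\xi)^\beta\exp\Big[\beta\sum_i\Phi_\omega(\xi_i)\Big],\qquad\Phi_\omega(u)=\lim_{M\to\infty}\sum_{|\omega_l|\le M}\log\Big|1-\frac u{\omega_l}\Big|.
\end{equation}
\item[(K3)] $\Sine$ is ergodic under translations, because it is the unique stationary minimizer of an affine free energy \cite{LS,EHL}.
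\item[(K4)] For $z$ near $E$ in the original units, the resolvent differs from the Stieltjes transform of $\rho_1$ by $O(1/(n|\im z|))$ in every $L^q$ \cite{BMP}.
\end{enumerate}

The \emph{staircase} $N_X$ of a configuration $X$ is the integer-valued function that jumps by one at each point. For infinite configurations it is defined up to an additive integer. Let $\mathcal S_\tau$ be the space of Schwartz functions $f$ such that $\int f(s)e^{-iks}ds$ has compact support in $|k|<\tau$. We write $X\sim_\tau Y$ if the staircases can be chosen so that
\[
\int(N_Y-N_X)f=0\qquad\text{for all }f\in\mathcal S_\tau .
\]
Let $\G_\tau$ be the $\sigma$-field of $\Sine$, completed by the null sets, that is generated by
\[
\int N_Xf \pmod 1,\qquad f\in\mathcal S_\tau\text{ real},\quad\int f\in\mathbb Z .
\]
These variables agree for $X$ and $Y$ exactly when $X\sim_\tau Y$. Countably many of them suffice, since $\mathcal S_\tau$ is separable. They determine every linear statistic $\sum_jf(x_j)$ with $f\in\mathcal S_\tau$.

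\begin{theorem}\label{thm2}
Let $V$ be one-cut regular, $\beta>0$, $m/n\to\alpha\in(0,1)$ and $\rho_{1-\alpha}(E)>0$. Let $\tau$ be given by (\ref{tau}).
\begin{enumerate}
\item[(a)] Every subsequential limit $(X,Y)$ of $(X_n,Y_n)$ satisfies $X\sim_\tau Y$ almost surely. This is false for every $\tau'>\tau$.
\item[(b)] If $j$ is the first index with $x_j\ge0$, then $|y_j-x_j|$ and its reciprocal are tight.
\item[(c)] There is an at most countable set $\mathcal N_\beta$, depending only on $\beta$, with the following property. If $\tau\notin\mathcal N_\beta$, then
\[
\big(X_n,\ \Prob(Y_n\in\cdot\mid x)\big)\longrightarrow\big(X,\ \Prob(X\in\cdot\mid\G_\tau)\big)
\]
in distribution, where $X$ is a $\Sine$ process and laws carry the weak topology.
\end{enumerate}
\end{theorem}

Here $\Prob(Y_n\in\cdot\mid x)$ is the microscopic law of the RTE (\ref{rte}). It is random because the prescribed traces are. By (a), the linear statistics with test functions in $\mathcal S_\tau$ stop fluctuating in the RTE. By (K2) they do fluctuate under $\Sine$, so the sine law fails for every $\alpha>0$. Every $\tau\in(0,\pi)$ occurs in (\ref{gausstau}), so (a) also shows that the $\sigma$-fields $\G_\tau$, $0<\tau<\pi$, are all different.

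We need a notion of regularity. For a large parameter $L$ write $\br s=L+|s|$. Let $N(s)=\#\{j:y_j\le s\}$, and let $\bar N$ be the distribution function of $n\rho_1$ in unfolded units. We call $y$ \emph{$L$-regular} if it satisfies (\ref{rig}) with $\eps=1/10$ before unfolding, and if
\begin{equation}\label{reg}
|(N-\bar N)(s)-(N-\bar N)(0)|\le\br s^{0.55},\qquad|y_j-y_l|\ge\br{y_j}^{-40}
\end{equation}
for all $s\in\R$ and $j\ne l$. Appendix A shows that this has probability tending to one as $n\to\infty$ and then $L\to\infty$. The same holds for $x$.

We also fix an even entire function $\kappa_0$, real on $\R$, with
\[
\kappa_0(0)=1,\qquad|\kappa_0(u)|\le C\exp\big[|\im u|-c|u|^{5/6}\big].
\]
The Fourier transform of a suitable Gevrey bump function has these properties.

\subsection{The frequencies fixed by the traces}

Let $D_n(s)=\#\{j:y_j\le s\}-\#\{j:x_j\le s\}$. Then
\[
\Lambda_n(u)\equiv\log\frac{P_y(u)}{P_x(u)}=\int\frac{D_n(s)}{u-s}\,ds .
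\]
In the upper half-plane the vertical derivative of $F$ is $\pi$ times the Poisson integral of $\rho_1-\rho_{1-m/n}$. Hence $nF\ge(\tau-o(1))|\im u|$ for $|u|\le\sqrt n$. Fix $\tau_0<\tau$. With overwhelming probability, (\ref{ratio}) and the trivial bound $|D_n|\le n$ give
\[
|\Lambda_n(u)|\le\exp\big[n^{1/10}-\tau_0|\im u|\big],\qquad|u|\le\sqrt n,\quad|\im u|\ge1 .
\]
Let $f$ be entire with $|f(u)|\le C\exp[\tau_0|\im u|-|u|^{4/5}]$. Integrate $f\Lambda_n/(2\pi i)$ around the square of half-side $M=n^{1/4}$ centred at the origin. The result is $\int_{-M}^MD_nf$. It is at most $n^C\exp[n^{1/10}-M^{4/5}]$ in modulus, and the integral over $|s|>M$ is negligible. So $\int D_nf\to0$ in probability.

The increments of $D_n$ are controlled by (\ref{reg}). Choosing $f$ with $\int f=1$, we see that $D_n(0)$ is tight. This gives the tightness of $y_j-x_j$ in (b).

Every $f\in\mathcal S_\tau$ is the limit in Schwartz space of the admissible functions $f(u)\kappa_0(\eps u)$ as $\eps\to0$. Passing to the limit proves $X\sim_\tau Y$.

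\subsection{Flows with prescribed effect on the traces}

Fix $\tau'>\tau$ and put $\delta=(\tau'-\tau)/7$. Choose $\alpha'\in(\alpha,1)$ so close to $\alpha$ that its value $\tau_A$ of (\ref{tau}) is less than $\min(\tau+\delta,\pi)$. Define an increasing $1$-Lipschitz function $\vartheta$ on $[0,n]$, and a set of labels $A$, by
\[
\vartheta\Big(n\int_{-\infty}^s\rho_1\Big)=n\int_{-\infty}^s(\rho_1-\rho_{1-\alpha'}),\qquad|A\cap\{1,\dots,k\}|=\lfloor\vartheta(k)\rfloor .
\]
The set $A$ has $\lfloor\alpha'n\rfloor$ elements. The eigenvalues with these labels will serve as interpolation nodes.

Fix $C_0$ such that (\ref{rig}) implies $|y_j|\le C_0n$. Put $\kappa(u)=\kappa_0(\delta_0u)$, and let $\kappa_n$ be its Taylor polynomial of degree $\lfloor(\alpha'-\alpha)n/2\rfloor$. If $\delta_0\le\delta$ is small enough, the Taylor remainder is $O(e^{-cn})$ for $|u|\le3C_0n$. Hence
\[
|\kappa_n(u)|+|\kappa_n'(u)|\le C\exp\big[\delta|\im u|-|u|^{4/5}\big],\qquad|u|\le2C_0n .
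\]
For $u$ in a fixed compact subset of $\C$, define a vector field by
\begin{equation}\label{field}
v_j^u(y)=\kappa_n(y_j-u)\prod_{l\in A\setminus\{j\}}\frac{u-y_l}{y_j-y_l}\quad(j\in A),\qquad v_j^u=0\quad(j\notin A).
\end{equation}
Lagrange interpolation of the polynomial $\phi'(\cdot)\kappa_n(\cdot-u)$ gives the exact identity
\begin{equation}\label{lagr}
\sum_jv_j^u\,\phi'(y_j)=\phi'(u),\qquad\deg\phi\le m .
\end{equation}
So $v^u$ changes the first $m$ traces at a rate that does not depend on $y$.

Any real vector field $v$ with this property acts on the traces by translation. Its flow maps level sets into level sets. The Jacobian with respect to the unnormalized measures (\ref{rte}) is the exponential of the time integral of
\[
\dv v\equiv\sum_j\partial_jv_j+\beta\sum_j\sum_{l\ne j}\frac{v_j}{y_j-y_l}.
\]
To estimate it, write $y_{jl}=y_j-y_l$ and put
\begin{gather*}
b_j=1+\Big|\sum_{l\ne j}\frac1{y_{jl}}\Big|+\Big|\sum_{l\in A\setminus\{j\}}\frac1{y_{jl}}\Big|+\Big(\sum_{l\ne j}\frac1{y_{jl}^2}\Big)^{1/2},\qquad
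\Pi_j(u)=\prod_{l\in A\setminus\{j\}}\frac{\max(|u-y_l|,1)}{|y_{jl}|},\\
\mathcal C(u,y)=\sum_{j\in A}b_j\,\Pi_j(u)\exp\big[\delta|\im u|-|y_j-u|^{4/5}\big].
\end{gather*}
We set $\mathcal C=\infty$ if some $|y_j|>C_0n$.

\begin{lemma}\label{stab}
If $\sum_jb_j|\tilde y_j-y_j|\le1/10$, where $b_j=b_j(y)$, then $\tilde y$ is ordered and
\[
\sum_jb_j|v_j^u(\tilde y)|+|\dv v^u(\tilde y)|\le C\,\mathcal C(u,y).
\]
\end{lemma}

\begin{proof}
Let $d=\tilde y-y$. Both $b_j$ and $b_l$ exceed $1/|y_{jl}|$, so $|d_j-d_l|\le|y_{jl}|/10$. Next,
\[
\sum_{l\ne j}\Big|\frac1{\tilde y_{jl}}-\frac1{y_{jl}}\Big|\le2|d_j|b_j^2+2b_j\sum_lb_l|d_l|\le b_j ,
\]
so $b_j(\tilde y)\le Cb_j$. The logarithm of the numerator of $\Pi_j$ changes by at most $\sum_l|d_l|$. That of the denominator changes by
\[
d_j\sum_l\frac1{y_{jl}}-\sum_l\frac{d_l}{y_{jl}}+O\Big(\sum_l\frac{d_j^2+d_l^2}{y_{jl}^2}\Big)=O(1),
\]
with sums over $A\setminus\{j\}$. It remains to differentiate (\ref{field}) with respect to $y_j$.
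\end{proof}

We will also need $\mathcal C$ near a long empty interval. Let $N_L(s)=\operatorname{sgn}(s)\sqrt{\max(s^2-L^2,0)}$. This is the equilibrium staircase of a log-gas expelled from $(-L,L)$. For $a\in\R$, let $\Hol_a$ be the set of infinite configurations such that
\begin{enumerate}
\item[(H1)] there is no point in $(a-L,a+L)$;
\item[(H2)] $|N(a+s)-N(a)-N_L(s)|\le\br s^{2/3}$ for all $s$;
\item[(H3)] each point $a+s$ is at distance at least $\br s^{-40}$ from the others.
\end{enumerate}
For $I=(a_-,a_+)$ with $a_-<-L$ and $a_+>L$, put $\Hol_I=\Hol_{a_-}\cap\Hol_{a_+}$. A \emph{contour for $I$} is the positively oriented boundary $\Gamma$ of a rectangle $I\times(-T,T)$ with $T\ge|I|$. On it we use the weight
\[
\Theta(u)=\exp\Big[(\tau+3\delta)\sqrt{L^2+(\im u)^2}\Big].
\]

\begin{lemma}\label{cost}
(i) Fix $L$ and let $y$ be $L$-regular. Then $\mathcal C(u,y)$ for bounded $u$, and $b_j$ for bounded $y_j$, are bounded uniformly in $n$ and $y$. For each fixed $s>0$ and large $n$, the interval $[0,s]$ contains $\tau_As/\pi+O(\br s^{2/3})$ nodes.

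(ii) Let $L$ exceed a constant independent of $I$, and let $\Gamma$ be a contour for $I$. Realize the convergence $Y_n\to Y$ almost surely. Then
\[
\Prob\big(Y\in\Hol_I\text{ and }\mathcal C(u,y)>\Theta(u)\text{ for some }u\in\Gamma\big)\longrightarrow0 .
\]
\end{lemma}

The proof is in Appendix A. Both lemmas remain valid if one label is deleted from $A$.

We can now finish parts (a) and (b). For a label $i$, build $v^u$ from $A\setminus\{i\}$ and consider the field $\partial_i-v^{y_i}$. By (\ref{lagr}) it preserves the traces, and it moves $y_i$ at unit speed. Since $v^u$ has no $i$-th component, the dependence of $u$ on $y_i$ does not enter the divergence. Suppose that $y$ is $L$-regular and $|y_i|\le k$. By the two lemmas, the flow exists up to a time $s_0=s_0(L,k)\in(0,1)$. It stays in the neighbourhood of Lemma \ref{stab}, and its Jacobian lies between $1/2$ and $2$.

Condition on $x$. For $\eta<s_0/3$ consider the set of such $y$ with $|y_i-x_l|\le\eta$. Its images at the times $0,3\eta,6\eta,\dots$ are disjoint. Its probability is therefore at most $C\eta s_0^{-1}\Prob(|y_i|\le k+1\mid x)$. Sum over $i$ and over the $l$ with $|x_l|\le k+1$, and take the expectation. By (K4) the result is $O(\eta/s_0)$. Letting $\eta\to0$ and then $L\to\infty$ proves the rest of (b).

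Suppose now that a subsequential limit satisfies $X\sim_{\tau'}Y$ almost surely. Restrict to the event that $y$ is $L$-regular and has a point in $[0,1]$. For large $L$ its probability is bounded below. Run the flow of the first such point for time $s_0$, and call the result $\tilde y$. The law of $(x,\tilde y)$ on this event is at most a constant times the law of $(x,y)$. Hence in a further limit $\tilde Y\sim_{\tau'}X\sim_{\tau'}Y$.

The difference of the staircases of $\tilde y$ and $y$ converges to a nonzero integrable function $D$. It has a constant sign on each of the disjoint intervals swept out by the moving points. By Lemma \ref{cost}(i), it changes sign at most $(\tau_A/\pi+o(1))s$ times in $(0,s]$ as $s\to\infty$. Some integer shift of $D$ annihilates $\mathcal S_{\tau'}$, and the shift is zero because $D$ is integrable.

By a theorem of Eremenko and Novikov \cite{EN}, a nonzero real integrable function whose Fourier transform vanishes on $(-\tau',\tau')$ changes sign at least $(\tau'/\pi-o(1))s$ times in $(0,s]$. This contradicts $\tau_A<\tau'$ and proves (a).

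\subsection{Decoupling at empty intervals}

Fix a subsequential limit $(X,Y)$. Let $f$ be a Lipschitz function, bounded by one, of finitely many smooth compactly supported linear statistics. Put
\[
h(X)=\E[f(Y)\mid X].
\]

\begin{proposition}\label{main}
The function $h$ is $\G_{\tau'}$-measurable for every $\tau'>\tau$.
\end{proposition}

We need a way of selecting empty intervals that uses only low frequencies. Fix a nonnegative $\psi\in\mathcal S_\tau$ with $\psi(0)>0$ and $\int\psi=1$. The next lemma is proved in Appendix B.

\begin{lemma}\label{weight}
For large $L$ there is a bounded, almost surely positive function $w=w_L$ of the $\Sine$ process such that $\E w=1$ and
\[
\eps_L\equiv\E\big[w\,1_{\Hol_0^c}\big]\longrightarrow0\qquad(L\to\infty).
\]
If the staircases of two configurations differ by $D$, their values of $\log w$ differ by at most
\begin{equation}\label{wlip}
2L^7\big(\|D*\psi\|_\infty+\|D*\psi'\|_\infty\big).
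\end{equation}
\end{lemma}

Let $w_a$ be the translate of $w$ that is centred at $a$. By (\ref{wlip}) it is constant on the classes of $\sim_\tau$.

\begin{proof}[Proof of Proposition \ref{main}]
Let $X'$ be a conditionally independent copy of $X$ given $\G_{\tau'}$. Then $X'\sim_{\tau'}X$, and we must show that $h(X')=h(X)$ almost surely. Fix a large $L$ and an interval $I=(a_-,a_+)$ as above. Constants below do not depend on $L$ or $I$ unless this is indicated. We write a configuration as $\xi\cup\omega$, with $\xi$ inside $I$ and $\omega$ outside.

Call two interior configurations $\xi,\xi'$ \emph{close} if they have the same number of points and the following holds. There are a contour $\Gamma$ for $I$ and a continuous function $\lambda$ on it, with $\lambda(\bar u)=\overline{\lambda(u)}$, such that
\begin{equation}\label{close}
\sum_i\big(\phi(\xi_i')-\phi(\xi_i)\big)=\frac1{2\pi i}\oint_\Gamma\lambda\phi'\,du,\qquad\oint_\Gamma|\lambda|\,\Theta\,|du|<\frac1L
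\end{equation}
for all $\phi$ analytic near the closed rectangle. For a given $\Gamma$ this is an open condition. Indeed, a small displacement of the points is accounted for by adding the logarithm of a rational function close to one.

\medskip\noindent
\emph{Step 1. If $X,X'\in\Hol_I$ and $X\sim_{\tau'}X'$, their interior parts are close.}

Let $D=N_{X'}-N_X$ annihilate $\mathcal S_{\tau'}$. Move the origin to one of the points $a_\pm$. By (H1), $D$ equals an integer $k$ on $(-L,L)$, and by (H2), $|D(s)-k|\le2\br s^{2/3}$. Since $\int D\psi=0$ and $\psi$ decays rapidly, $k=0$ for large $L$. Thus $D$ vanishes on both empty intervals, and $X$ and $X'$ have the same number of points in $I$.

For $u$ outside the support of $D$ put
\[
\Lambda(u)=\int D(s)\frac{K_u(s)}{u-s}\,ds,\qquad K_u(s)=\kappa(s-u).
\]
This differs from $\int_ID(s)(u-s)^{-1}ds$ by a function analytic near the closed rectangle. Hence $\lambda=-\Lambda$ satisfies the identity in (\ref{close}).

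The value $\Lambda(u)$ is unchanged if $K_u$ is replaced by any other element of $\mathcal S_{\tau'}$ whose entire extension equals one at $u$. This is because the difference of two such kernels, divided by $u-s$, belongs to $\mathcal S_{\tau'}$ by the Paley--Wiener theorem.

Put $\tau_1=\tau+5\delta$. On the vertical side through the origin write $u=i\eta$ and choose
\[
K_u(s)=\frac{\cos\big(\tau_1\sqrt{s^2-L^2}\big)}{\cosh\big(\tau_1\sqrt{\eta^2+L^2}\big)}\,\kappa(s-u).
\]
Its exponential type is at most $\tau+6\delta<\tau'$. The cosine is bounded by one on the support of $D$. Therefore
\[
|\Lambda(i\eta)|\,\Theta(i\eta)\le C\exp\big[-\delta\sqrt{L^2+\eta^2}\big],
\]
and the two vertical sides contribute less than $1/(2L)$. On the top side choose $K_u(s)=e^{i\tau_1(u-s)}\kappa(s-u)$. This gives $|\Lambda|\Theta\le C_{I,L}e^{-\delta T}$, and the bottom side is symmetric. Taking $T$ large completes the step.

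\medskip\noindent
\emph{Step 2. Close interiors give nearly the same value of $h$.}

Let $e(X)=\Prob(Y\notin\Hol_I\mid X)$. We claim that there is a Lebesgue null set of interior configurations with the following property. For every close pair $\xi,\xi'$ outside it, and for almost every $\omega$,
\begin{equation}\label{key}
|h(\xi\cup\omega)-h(\xi'\cup\omega)|\le C\big(L^{-1}+e(\xi\cup\omega)+e(\xi'\cup\omega)\big).
\end{equation}
Here $\omega$ is distributed according to its law on the event that $I$ contains the given number of points.

We use an elementary coupling fact. Consider two probability measures and a bijection between sets of probabilities at least $1-e$ and $1-e'$. Suppose that its Jacobian is constant up to a factor $1+O(1/L)$. Then the measures can be coupled through this bijection, except with probability $O(L^{-1}+e+e')$.

First take $n$ finite. Let $h_n(x)=\E[f(Y_n)\mid x]$, and let $e_n(x)$ be the conditional probability that $\mathcal C(\cdot,y)\le\Theta$ fails somewhere on $\Gamma$. Consider the real vector field
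\[
v=\frac1{2\pi i}\oint_\Gamma\lambda(u)\,v^u\,du .
\]
By (\ref{lagr}) and (\ref{close}), its time-one flow carries $\Sigma(\xi\cup\omega)$ into $\Sigma(\xi'\cup\omega)$ wherever it is defined. If $\mathcal C(\cdot,y)\le\Theta$, Lemma \ref{stab} shows that the flow from $y$ exists for all times in $[-1,1]$. Its total displacement and the logarithm of its Jacobian are $O(1/L)$.

Use the flow forwards from such points of the first level set and backwards from such points of the second. The coupling fact gives (\ref{key}) for $h_n$ and $e_n$.

To pass to the limit, let $J_n$ be the ratio of the canonical densities at $\xi'\cup\omega$ and $\xi\cup\omega$. By (\ref{reg}) and the equality $U_1+\ell_1=V/2$ near $E$, for bounded $u$ we have
\[
\sum_{|\omega_l|>M}\frac1{u-\omega_l}-\frac{V'(E)}{2\rho_1(E)}\longrightarrow0
\]
in probability, as $n\to\infty$ and then $M\to\infty$. Hence $J_n$ converges, jointly with $(X_n,Y_n)$, to the corresponding ratio of (\ref{dlr}). The measure
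\[
\min(1,J_n)\,d\xi'\ \Prob(X_n\in d\xi\,d\omega)
\]
is symmetric in $\xi$ and $\xi'$. Integrate the finite-$n$ inequality against it, with either sign in place of the absolute value. Insert a bounded continuous nonnegative test function of $(\xi,\xi',\omega)$ that is supported near one close pair.

Each term is then an expectation over $(X_n,Y_n)$, after exchanging $\xi$ and $\xi'$ where necessary. The terms with $h_n$ converge to those with $h$. By Lemma \ref{cost}(ii), the upper limits of the terms with $e_n$ are at most those with $e$. This proves (\ref{key}) for almost every $(\xi,\xi',\omega)$.

Closeness is an open condition, so (\ref{key}) extends to all close pairs of Lebesgue points of $h(\cdot\cup\omega)$ and $e(\cdot\cup\omega)$. Fubini's theorem gives the claim.

\medskip\noindent
\emph{Step 3. Averaging over the exterior.}

Let $W=w_{a_-}w_{a_+}$ and consider the finite measure $Q_I=W\Prob$. The weight $W$ takes the same value on $X$, $X'$ and $Y$. These three processes therefore have the same law under $Q_I$.

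Let $\xi,\xi'$ be the interior parts of a pair as in Step 1. We compare the conditional laws of $\omega$ under $Q_I$, given $\xi$ and given $\xi'$. We show that the ratio of their densities is nearly constant on the set of $\omega$ for which $\xi\cup\omega$ or $\xi'\cup\omega$ lies in $\Hol_I$.

The staircases of $\xi\cup\omega$ and $\xi'\cup\omega$ differ by $D1_I$. At points of $I$ we may use $(D1_I)*\psi=-(D1_{I^c})*\psi$. At every point the convolution thus involves only values of $D$ on the far side of an empty interval. It is $O(L^{-8})$ uniformly, and the same holds with $\psi'$. By (\ref{wlip}),
\[
W(\xi'\cup\omega)/W(\xi\cup\omega)=1+O(1/L).
\]

For the interaction, write $Z_\omega(u)=\sum_l(u-\omega_l)^{-1}$, summed symmetrically. By (\ref{close}),
\[
\sum_i\big(\Phi_\omega(\xi_i')-\Phi_\omega(\xi_i)\big)=\frac1{2\pi i}\oint_\Gamma\lambda Z_{\xi\cup\omega}\,du-\frac1{2\pi i}\oint_\Gamma\lambda Z_\xi\,du .
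\]
The second term does not depend on $\omega$. The configuration $\xi\cup\omega$ satisfies (H1) at $a_\pm$, and it satisfies (H2) up to a factor three. Partial integration gives $|Z_{\xi\cup\omega}(u)|\le C(L+|\im u|)\le\Theta(u)$ on $\Gamma$. So the first term is $O(1/L)$.

By (K2), the coupling fact now applies to the two conditional laws, with the identity as bijection. Put
\[
g(\xi)=\E_{Q_I}[h(X)\mid\xi],\qquad\bar e(\xi)=\E_{Q_I}\big[e(X)+1_{X\notin\Hol_I}\mid\xi\big].
\]
Together with (\ref{key}) we obtain
\[
|g(\xi)-g(\xi')|\le C\big(L^{-1}+\bar e(\xi)+\bar e(\xi')\big)
\]
almost surely on the event $X,X'\in\Hol_I$. The $Q_I$-integral of $\bar e$ is $2Q_I(X\notin\Hol_I)$. Conditional expectation is a contraction in $L^1(Q_I)$, so
\[
\int|h-g|\,dQ_I\le2\|w\|_\infty^2\,\E\big|h-\E[h\mid\xi]\big| .
\]
For fixed $L$ the right side tends to zero as $I$ increases to $\R$. We conclude that
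\begin{equation}\label{last}
\E\big[W\,|h(X)-h(X')|\big]\le C\,\E\big[W\big(L^{-1}+1_{X\notin\Hol_I}\big)\big]+o(1).
\end{equation}

\medskip\noindent
\emph{Step 4. Averaging over the positions of the empty intervals.}

Average (\ref{last}) over $a_-\in[-2M,-M]$ and $a_+\in[M,2M]$, and let $M\to\infty$ with $L$ fixed. The double average of $W$ is a product of two single averages. By (K3), the averages of $w_a$ tend to one in $L^1$, and those of $w_a1_{\Hol_a^c}$ tend to $\eps_L$. All of them are bounded. Hence
\[
\E|h(X)-h(X')|\le C(L^{-1}+\eps_L).
\]
Letting $L\to\infty$ proves the proposition.
\end{proof}

\subsection{Identification of the limit}

Let $\mathcal N_\beta$ be the set of $\tau$ for which $\G_\tau\ne\bigcap_{\tau'>\tau}\G_{\tau'}$. It is defined in terms of $\Sine$ alone. It is at most countable, because its elements give mutually orthogonal nonzero subspaces of a separable $L^2$ space.

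Suppose that $\tau\notin\mathcal N_\beta$. By Proposition \ref{main}, $h$ is $\G_\tau$-measurable. If $g$ is bounded and $\G_\tau$-measurable, part (a) gives $g(X)=g(Y)$, so
\[
\E[g(X)h(X)]=\E[g(X)f(Y)]=\E[g(Y)f(Y)].
\]
Thus $h=\E[f\mid\G_\tau]$. This determines the law of $(X,Y)$, so the whole sequence $(X_n,Y_n)$ converges.

Finally, let $\varphi$ be a bounded continuous function of the configuration. Since $x$ and $y$ are conditionally independent given the traces,
\begin{align*}
\E\big(h_n(x)-\varphi(X_n)\big)^2&=\E\big[f(X_n)f(Y_n)-2\varphi(X_n)f(Y_n)+\varphi(X_n)^2\big]\\
&\longrightarrow\E\big(\E[f\mid\G_\tau]-\varphi\big)^2 .
\end{align*}
The limit can be made arbitrarily small by the choice of $\varphi$. Hence $(X_n,h_n)$ converges in law to $(X,\E[f\mid\G_\tau])$, jointly for finitely many $f$. The random laws $\Prob(Y_n\in\cdot\mid x)$ are tight because their means are. This proves (c) and completes the proof of Theorem \ref{thm2}.

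\section{Conclusions}

When a positive fraction of the traces is fixed at typical values, global constraints do act on single eigenvalues. The contrast found in \cite{AV} persists in a new form. On the macroscopic scale, the phase boundary and the fluctuations of the resolvent depend on the potential through the function (\ref{F}). On the microscopic scale, outside the exceptional set, the potential enters only through the number (\ref{tau}).

At a given energy, $\tau$ is strictly increasing in $\alpha$ until that energy freezes. The exception in Theorem \ref{thm2}(c) therefore concerns at most countably many $\alpha$. We do not know whether $\mathcal N_\beta$ is empty. We have not treated atypical values of the traces or the scaling limit at the phase boundary, and we have no closed formula for the correlation functions of the conditioned process.

\appendix

\section{Regularity and the size of the vector fields}

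\paragraph{Close pairs.}
Suppose that a probability density on a unit interval has the form $|p|^\beta e^\phi$. Here $p$ is a polynomial of degree at most $M$, and $\phi$ is $M$-Lipschitz, with $M\ge1$. Then the density is at most $C_\beta M^3$. Indeed, on a subinterval of length $1/M$ the factor $e^\phi$ varies by at most a factor $e$. By Markov's inequality for polynomials, $|p|$ is at least half its maximum over that subinterval on a set of length $1/(4M^3)$.

Apply this to one particle in a unit interval $J$, conditioned on all the others. Suppose that the others give its density the above form, and that at most $M$ of them lie within distance one of $J$. Summing over the particles, we obtain the bound
\begin{equation}\label{weg}
CM^5\eta
\end{equation}
for the probability that this happens and that the particle lies within $\eta\le1$ of another one. The same bound holds for the distance to $M$ prescribed points. In the original units, with $M=Cn$, this gives the separation used in Section 2.

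\paragraph{Regularity.}
In unfolded units put $Z(u)=\sum_j(u-y_j)^{-1}$. By (K4) it differs from its deterministic counterpart by $O(1/\im u)$ in $L^4$. For $1\le|s|\le\sqrt n$, integrate it along the polygon through $i$, $i|s|$, $s+i|s|$ and $s+i$. This controls the increment of $\sum_j\arg(s+i-y_j)$ up to $O(\log(2+|s|))$.

That sum differs from $\pi(n-N(s))$ by $O(|Z(s+i)|)$, because
\[
\arctan\frac1t=\frac t{1+t^2}+O\Big(\frac1{1+t^2}\Big).
\]
So the left side of the first inequality in (\ref{reg}) is $O(\log(2+|s|))$ in $L^4$. Take a union bound over integer $s$ and use monotonicity. For $|s|>\sqrt n$ use (\ref{rig}). This proves the first inequality with probability tending to one.

On this event, at most $C\br k$ particles lie within distance one of $[k,k+1]$. By partial integration, the others and the potential exert a force of at most $C\br k$ there. The second inequality now follows by summing (\ref{weg}) over $k$, with $M=C\br k$ and $\eta=C\br k^{-40}$.

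\paragraph{Proof of Lemma \ref{cost}.}
In case (i) put $\chi=0$. In case (ii) move the origin to one of $a_\pm$ and put $\chi(s)=N_L(s)-s$. In both cases we may assume that $|N-\bar N|\le n^{1/10}$ and
\begin{equation}\label{prof}
N=\bar N+\chi+\text{const}+O(\br s^{2/3}),\qquad|y_{jl}|\ge\tfrac12\br{y_j}^{-40},
\end{equation}
with an absolute implied constant.

To justify this in case (ii), suppose that $y$ is $L_0$-regular about the old origin. Since $0.55<2/3$, this gives (\ref{prof}) outside a window depending only on $L_0$, $L$ and $I$. Inside that window, (\ref{prof}) follows for large $n$ from $Y_n\to Y\in\Hol_I$. We let $L_0\to\infty$ at the end.

The densities $\rho_1$ and $\rho_{1-\alpha'}$ are smooth near $E$. Hence $\vartheta'(k)=\tau_A/\pi+O(|k-k_E|/n)$, where $k_E=n\int_{-\infty}^E\rho_1$. For large $n$ the staircase of the nodes is therefore
\[
\lfloor\vartheta(N)\rfloor=\vartheta(\bar N)+\frac{\tau_A}\pi\chi+\text{const}+O(\br s^{2/3}).
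\]
This gives the count of nodes in (i). Up to a constant, the logarithmic potential of the first two terms is
\[
\bar U(u)=nF_{1-\alpha'}(z)+\tau_A\big(|\im\sqrt{u^2-L^2}|-|\im u|\big),
\]
where $z$ is the point that unfolds to $u$. The second term is absent in case (i). We have $\bar U\ge0$ on $\R$. Since $F_{1-\alpha'}$ vanishes on the real axis near $E$, the first term tends to $\tau_A|\im u|$ locally uniformly. Consequently
\[
\bar U(u)\le\tau_A\sqrt{L^2+(\im u)^2}+o(1).
\]

Let $M=\br u+\br{y_j}$ and consider the function
\[
s\longmapsto\log\max(|u-s|,1)-\log\max(|y_j-s|,1).
\]
It vanishes at infinity and has variation $O(\log M)$. Its derivative is $O(M/s^2)$ for $|s|>2M$. By partial integration, its sum over the nodes equals its integral against the above profile up to $O(M^{2/3}\log M)$.

Removing the cutoffs from that integral costs $O(\sqrt L)$. Removing the cutoff from the denominators costs $O(M^{2/3}\log M)$, by (\ref{prof}). Thus
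\[
\log\Pi_j(u)\le\bar U(u)-\bar U(y_j)+CM^{3/4}\le\bar U(u)+CM^{3/4}.
\]
The Stieltjes transforms of the $\rho_t$ are bounded, and $\chi$ has variation $O(L)$. The same partial integration therefore gives $b_j\le\br{y_j}^C$. Since $3/4<4/5$, summation over $j$ yields
\[
\mathcal C(u,y)\le\exp\big[\bar U(u)+\delta|\im u|+C\br u^{3/4}\big],
\]
with $C$ independent of $L$ and $I$. This proves (i).

For (ii), put the origin on the vertical side nearest to $u\in\Gamma$. Since $T\ge|I|$, we have $\br u\le3\sqrt{L^2+(\im u)^2}$. As $\tau_A<\tau+\delta$, the last bound is at most $\Theta(u)$ for large $L$.

\section{A weight that creates an empty interval}

We prove Lemma \ref{weight}. For a configuration with staircase $N$, let $\tilde N=N*\psi$ and define
\[
\Psi=\sup_{s\in\R}\Big(|\tilde N(s)-\tilde N(0)-N_L(s)|-\br s^{0.6}\Big)_++\sup_{|s|\le L}\tilde N'(s),\qquad
w=\frac{e^{-L^7\Psi}}{\E\,e^{-L^7\Psi}} .
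\]
The $\Sine$ process inherits the first bound in (\ref{reg}), with $\bar N(s)=s$. Hence $\Psi<\infty$ almost surely. The estimate (\ref{wlip}) is immediate from the definition.

Put $c_0=\psi(0)/2$ and suppose that $\Psi\le c_0$. Since $\tilde N'(s)=\sum_j\psi(s-x_j)$, condition (H1) holds. Also $\tilde N(s+2)-\tilde N(s-1)\le C\br s^{0.6}$, so the interval $[s,s+1]$ contains $O(\br s^{0.6})$ points. Hence $|N-\tilde N|\le C\br s^{0.6}$, and (H2) holds for large $L$.

We next show that
\begin{equation}\label{lower}
\Prob(\Psi\le c_0/2)\ge e^{-L^6}.
\end{equation}
With probability at least $1/2$, we have $|N(s)-N(0)-s|\le\br s^{0.55}$ for all $s$. On this event, resample the points in $(-L^2,L^2)$ according to (K2). There are $2L^2+O(L^{1.1})$ of them.

Choose target positions as follows. Start with the points of $L+L^{0.1}\le|s|\le L^2-1$ at which $N_L$ is an integer. Correct their number by adding or deleting $O(L^{1.1})$ points in $L^2/2\le|s|\le L^2-1$, keeping all distances at least $1/L$.

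Suppose that each resampled point lies within $L^{-2}$ of its target. Then the staircase normalized at the origin differs from $N_L$ by $O(\br s^{0.55})$, so the first term of $\Psi$ vanishes. The second term tends to zero, because no point lies within $L^{0.1}/2$ of $[-L,L]$.

The logarithm of the unnormalized density (\ref{dlr}) is at most $CL^5$ everywhere and at least $-CL^5$ near the target. The neighbourhood of the target has relative volume at least $\exp[-CL^2\log L]$. This proves (\ref{lower}). It follows that
\[
\E\big[w\,1_{\Psi>c_0}\big]\le\exp\big[L^6-c_0L^7/2\big]\longrightarrow0 .
\]

It remains to check (H3) under $w\Prob$. The function $\log w$ is $CL^7$-Lipschitz in the position of each point. By (K2) and (H2), the bound (\ref{weg}) therefore applies on $[k,k+1]$ with $M=C\br k^7$. The probability that (H2) holds and (H3) fails is thus at most $C\sum_k\br k^{35-40}$. This tends to zero as $L\to\infty$, which proves the lemma.

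\end{document}
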